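# Ginibre Universality of Unistochastic Matrices: Bulk Statistics and the Dissipative Spectral Form Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared moduli of the entries of an $N\times N$ Haar unitary matrix form a Markov matrix, called unistochastic. Li, Prosen and Chan found numerically that its dissipative spectral form factor (DSFF) follows the Ginibre prediction. We prove that this ensemble belongs to the real Ginibre universality class. After the eigenvalue 1 is removed and the spectrum is rescaled, every local correlation function, tested against a smooth function, agrees with that of the real Ginibre ensemble up to $O(N^{-c})$. The agreement is uniform over the bulk, the real axis and the edge. The DSFF and its connected part follow the Ginibre formulas at all but a vanishing fraction of the complex times with $T\le|\tau|\le 2T$. This holds for $N^{\varepsilon}\le T\le N^{1/2+c_0}$ with a small $c_0>0$, a range that includes the quadratic ramp and passes the Heisenberg time. The same results hold for orthostochastic matrices and for the Markov matrices induced by real or complex Gaussian matrices. The proof is a direct comparison with the Gaussian ensemble in which only two moments are matched.

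*Introduction.* Chaotic dissipative systems are expected to share the eigenvalue correlations of the Ginibre ensembles [1]. Li, Prosen and Chan [2] introduced the DSFF to test this expectation on all scales. They computed it for the complex Ginibre ensemble and observed the same curve for random Markov matrices. Their main Markov example was $S_{ij}=|U_{ij}|^2$ with $U$ Haar unitary, the classical dynamics obtained by measuring a quantum evolution after every step.

This ensemble arose in the study of quantum graphs [3]. Berkolaiko showed that its spectral gap tends to one [4]. Życzkowski, Kuś, Słomczyński and Sommers studied its complex spectrum [5], and Chafaï asked for its asymptotics [6]. The difficulty is that its rows and columns are dependent and its law has no rotational invariance.

The closest rigorous results concern other models. The circular law is known for Markov matrices built from independent weights [7] and for uniform doubly stochastic matrices [8]. For independent entries, local universality was proved under four-moment matching [9], then without matching at the edge [10] and in the bulk [11–13]. The DSFF has been computed for solvable Gaussian models [2,14]. For independent entries it was obtained for $|\tau|\ll N^{2/7}$ [15], which is before the ramp emerges at $N^{2/5}$.

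Here we prove bulk universality for the Markov ensembles of Ref. [2], and we obtain their ramp and the onset of their plateau at typical times.

*Classical stochastic systems.* Let $\beta=1$ in the real case and $\beta=2$ in the complex case. Let $M$ be either a Haar orthogonal or unitary matrix, or a matrix of independent standard real or complex Gaussians. Set

$$S_{ij}=\frac{|M_{ij}|^2}{\sum_k|M_{kj}|^2}.$$

All results below hold for these four ensembles.

Put $n=N-1$. Let $V\subset\mathbb R^N$ consist of the vectors with zero sum, and let $P$ be the orthogonal projection onto $V$. The space $V$ is invariant under $S$. We study

$$X=\sigma PSP,\qquad \sigma^2=\begin{cases}1+\beta N/2&\text{(Haar)},\\ (1+\beta N/2)N/n&\text{(Gaussian)}.\end{cases}$$

Its eigenvalues $z_1,\dots,z_n$ on $V$ are those of $\sigma S$ with the Perron eigenvalue removed. The reference model is a real Ginibre (GinOE) matrix $W$ on $V$, with independent $\mathcal N(0,1/n)$ entries in an orthonormal basis. We write $\mathbb E_X$ and $\mathbb E_W$ for expectations in the two models.

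*Dissipative spectral form factor.* For a complex time $\tau$, write $\tau\cdot z=\mathrm{Re}(\bar\tau z)$ and $Z(\tau)=\sum_j e^{i\tau\cdot z_j}$. The DSFF and its connected part are

$$K(\tau)=\mathbb E_X|Z(\tau)|^2,\qquad K_c(\tau)=K(\tau)-|\mathbb E_XZ(\tau)|^2 .$$

The large-size Ginibre formula of Ref. [2] is

$$K_{\rm Gin}(\tau)=\frac{4n^2J_1(|\tau|)^2}{|\tau|^2}+\mathcal R(\tau),\qquad \mathcal R(\tau)=n\big(1-e^{-|\tau|^2/4n}\big).$$

Let $\langle\cdot\rangle_T$ denote the average, with respect to area, over $T\le|\tau|\le2T$.

**Theorem 1.** *There is $c_0>0$ with the following property. For every $\varepsilon>0$ there is $c>0$ such that, for large $N$ and $N^\varepsilon\le T\le N^{1/2+c_0}$,*

$$\Big\langle\Big|\frac{K_c}{\mathcal R}-1\Big|\Big\rangle_T+\Big\langle\Big|\frac{K}{K_{\rm Gin}}-1\Big|\Big\rangle_T\le N^{-c}.$$

The absolute values are inside the averages. Both relative errors are therefore at most $N^{-c/2}$ outside a fraction $N^{-c/2}$ of the annulus. No unfolding, spectral filter or smoothing in time is applied. Some exceptional times are to be expected, since Ref. [2] observes anomalies along the two coordinate axes.

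*Local correlations.* Let $\mathbb D$ be the unit disc, and define the centred linear statistic

$$\mu(g)=\sum_j g(z_j)-\frac n\pi\int_{\mathbb D}g .$$

**Theorem 2.** *Fix $q\ge1$ and $\varepsilon>0$, and let $N^{-2/3}\le\ell\le N^{-\varepsilon}$. Let $g_1,\dots,g_q$ be real $C^2$ functions with $|\Delta g_j|\le\ell^{-2}$, each supported in a disc of radius $\ell$ whose centre has modulus at most 3. There is $c=c(q,\varepsilon)>0$ such that, for large $N$,*

$$\Big|(\mathbb E_X-\mathbb E_W)\prod_{j=1}^q\mu(g_j)\Big|\le N^{-c}.$$

*Consequently, for fixed $\mathcal O\in C_c^\infty(\mathbb C^q)$ and uniformly in $|w_1|,\dots,|w_q|\le2$,*

$$(\mathbb E_X-\mathbb E_W)\sum_{i_1,\dots,i_q\ \rm distinct}\mathcal O\big(\sqrt n(z_{i_1}-w_1),\dots,\sqrt n(z_{i_q}-w_q)\big)=O(N^{-c}).\tag{1}$$

Real and non-real eigenvalues are counted together in (1). If all $w_j$ equal a fixed non-real point of $\mathbb D$, the GinOE formulas [16] identify the limiting correlation function as

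$$\det\big[\pi^{-1}e^{u_i\bar u_j-|u_i|^2/2-|u_j|^2/2}\big]_{i,j\le q}.$$

*Origin of the universality.* We interpolate between $W$ and $X$ and follow the log-determinant in Girko's formula. There are four steps.

First, repeated integration by parts on the group gives a cumulant expansion for $X$, in the manner of Nourdin and Peccati [17]. Its $k$th term has size $N^{2-k/2}$. The remainder is small when tested on bounded vectors, and Grothendieck's inequality [18] turns this into a bound on resolvents.

Second, the spectrum is unchanged under $X\mapsto OXO^T$, although the law of $X$ is not. The resulting Ward identity removes the third-order term, whose nominal size is $\sqrt N$. It also reduces the fourth-order term to two invariant operators. The algebra resembles that of the eigenvector moment flow [19].

Third, these two operators couple to the log-determinant only through the Lipschitz function $h_0(z)=(1-|z|^2)_+$ and its square. They are therefore negligible on small scales. Related cancellations were used at the Hermitian edge in Ref. [20], and Ref. [21] derives Hermitian universality from loop equations.

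Fourth, the comparison is proved as a bound on quadratic forms over $L^2(\mathbb C)$. Plancherel's theorem then controls the distant pairs of eigenvalues in the DSFF, which (1) alone cannot do.

*Discussion.* The proof uses only two properties of $X$, Proposition A and Lemma C below, so it applies to any ensemble that has them.

The quartic terms allow an independent check. The integral $\int h_0^2\Delta g$ is proportional to $\int_{\mathbb D}(2|z|^2-1)g$. The integral $\int h_0\Delta g$ is proportional to the difference between the means of $g$ over the disc and over the circle. These are exactly the functionals through which the fourth cumulant enters the central limit theorem for independent entries [22].

We do not determine the DSFF at each individual time, along a prescribed ray, or beyond $N^{1/2+c_0}$. The dissipative kicked top of Ref. [2] is also outside the scope of the method.

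---

# Supplementary Material

The proofs are arranged as follows.

- A. Cumulant expansion
- B. Resolvent bound
- C. Smallest singular value
- D. Rotational Ward identity
- E. Quartic terms and proof of Theorem 2
- F. DSFF and proof of Theorem 1

Throughout, $N$ is large and $|z|\le5$. We write $Y\prec B$ if $\|Y\|_{L^p}\le C_{p,\epsilon}N^\epsilon B$ for all $p\ge1$ and $\epsilon>0$, uniformly in the parameters. This relation is preserved by products, averages and maxima over polynomially many variables. An event has *overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$. The operator norm is $\|\cdot\|$, and Schatten norms are $\|\cdot\|_{S_p}$.

The functions of $X$ that we differentiate are smooth, with derivatives of polynomial growth. They are extended to all matrices by $g(X)=g(PXP)$.

## A. Cumulant expansion

A tensor of order $k$ is an array $\Theta(\alpha_1,\dots,\alpha_k)$ indexed by matrix positions $\alpha_i=(a_i,b_i)$. It has $k$ row slots and $k$ column slots. Put

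$$\Theta(\partial)=\sum\Theta(\alpha_1,\dots,\alpha_k)\,\partial_{\alpha_1}\cdots\partial_{\alpha_k}.$$

We write $\Theta(\alpha,\partial)$ when the first position is fixed and carries no derivative.

We use three norms. The sum of the absolute values of the entries is $\|\Theta\|_1$. Call $x_1\otimes\dots\otimes x_r$ *flat* if the complex vectors $x_i$ have entries of modulus at most one, and let $\|\Theta\|_\square$ be the largest modulus of a pairing of $\Theta$ with a flat tensor. Its dual norm $\|\Theta\|_*$ is the least value of $\sum|c_i|$ among representations of $\Theta$ as a combination of flat tensors with coefficients $c_i$. This last norm bounds every entry, is submultiplicative under tensor products, and does not increase when an index is fixed.

**Proposition A.** *There are deterministic tensors $\gamma_k\in V^{\otimes2k}$, invariant under relabelling the rows and, separately, the columns, with*

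$$\gamma_2(ab,cd)=P_{ac}P_{bd}/n,\qquad\|\gamma_k\|_1\prec N^{2-k/2},$$

*such that for every fixed $m\ge3$,*

$$\mathbb E[X_\alpha g(X)]=\sum_{k=2}^{m-1}\mathbb E[\gamma_k(\alpha,\partial)g]+O(N^{3-m/2})\,\mathbb E\|\nabla^{m-1}g\|_*.\tag{A1}$$

*Proof.* We begin with the Haar case. Changing the sign of a row does not affect $S$, so we may take $U=M$ in $\mathrm U(N)$ or $\mathrm{SO}(N)$. For $A$ in the Lie algebra put $D_Ah(U)=\frac{d}{dt}h(e^{tA}U)|_{t=0}$. Given a Hilbert–Schmidt orthonormal basis $(A_r)$, define for real functions

$$\mathcal L=\frac1N\sum_rD_{A_r}^2,\qquad \operatorname{grad}h=\sum_r(D_{A_r}h)A_r,\qquad\Gamma(h,h')=\frac1N\langle\operatorname{grad}h,\operatorname{grad}h'\rangle .$$

The Laplacian $\mathcal L$ commutes with left and right translations. Its spectral gap is $1$ on $\mathrm U(N)$ and $(N-1)/2N$ on $\mathrm{SO}(N)$. Set $\mathcal Gh=\int_0^\infty(e^{t\mathcal L}h-\mathbb Eh)\,dt$. Integration by parts and the chain rule give

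$$\mathbb E[h\,g(X)]=\mathbb Eh\,\mathbb Eg+\sum_\alpha\mathbb E[\Gamma(\mathcal Gh,X_\alpha)\,\partial_\alpha g].\tag{A2}$$

Define $\Gamma_1=X$ and

$$\Gamma_{k+1}(\alpha_1,\dots,\alpha_{k+1})=\Gamma\big(\mathcal G\Gamma_k(\alpha_1,\dots,\alpha_k),X_{\alpha_{k+1}}\big),\qquad\gamma_k=\mathbb E\Gamma_k .$$

Translations by signed permutation matrices show that $\gamma_k$ has the stated invariance. In particular $\gamma_1=0$. Iterating (A2) gives (A1) with the remainder $\mathbb E[\Gamma_m(\alpha,\partial)g]$. We claim that

$$\sup_U\|\Gamma_k\|_\square\le C_kN^{2-k/2}(\log N)^{k-1},\qquad k\ge2.\tag{A3}$$

Let $[h]_r$ be the least constant such that, for all Lie algebra elements $B_i$,

$$\sup_U|D_{B_1}\cdots D_{B_p}h|\le[h]_r\,\|B_j\|_{S_1}\prod_{i\ne j}\|B_i\|,\qquad1\le j\le p\le r .$$

The projection onto the Lie algebra contracts operator and trace norms. By duality, the matrix $D_{B_1}\cdots D_{B_p}\operatorname{grad}h$ therefore has operator norm at most $[h]_{p+1}\prod_i\|B_i\|$. For each $j\le p$, its trace norm is at most $[h]_{p+1}\|B_j\|_{S_1}\prod_{i\ne j}\|B_i\|$. The Leibniz rule gives

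$$|\Gamma(h,h')|\le[h]_1[h']_1,\qquad[\Gamma(h,h')]_r\le2^rN^{-1}[h]_{r+1}[h']_{r+1}.\tag{A4}$$

Polynomials of degree at most $d$ in $U,\bar U$ form a translation-invariant space of dimension at most $N^{C_d}$. On such a space, $\|\cdot\|_\infty\le\sqrt{\dim}\,\|\cdot\|_{L^2}$. Hence a polynomial $u$ of mean zero satisfies

$$\|e^{t\mathcal L}u\|_\infty\le\min(1,N^{C_d}e^{-t/3})\|u\|_\infty .$$

Taking $u=D_{B_1}\cdots D_{B_p}h$ shows that $[\mathcal Gh]_r\le C_d\log N\,[h]_r$.

For real vectors $x,y$ with entries bounded by one,

$$x^TXy=\sigma\operatorname{Tr}\big(\operatorname{diag}(x)U\operatorname{diag}(y)U^*\big)+\text{const}.$$

Its derivatives replace $\operatorname{diag}(x)$ by nested commutators, so $[x^TXy]_r\le2^r\sigma$. By induction and (A4), the pairing of $\Gamma_k$ with a real flat tensor has degree at most $2k$ and seminorms $O(N^{1-k/2}\log^{k-1}N)$. The first inequality in (A4) now proves (A3). Complex flat tensors are handled by taking real and imaginary parts.

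Next, $\|\gamma_k\|_1\le C_k\|\gamma_k\|_\square$. Indeed, $\gamma_k$ is constant on each class of tuples with a given pattern of coincidences among row indices and among column indices. Fix a pattern. Test $\gamma_k$ on indicator vectors of disjoint sets of size $\lfloor N/2k\rfloor$, using one set for each block of the pattern. This selects a fraction at least $c_k$ of the class, and otherwise only tuples with fewer coincidences. Induction over patterns gives the inequality.

Taking $g$ linear shows that $\gamma_2$ is the covariance of $X$. By invariance it is a multiple of $P_{ac}P_{bd}$. The formula $\mathbb E|U_{11}|^4=(\beta+2)/(N(\beta N+2))$ gives $\mathbb E\operatorname{Tr}XX^T=n$, which fixes the multiple.

In the Gaussian case the columns of $S$ are independent, and each has the same law as in the Haar case. Identity (A2) holds for any extension of $g$, so we may apply the Haar expansion to one column with the others frozen. This gives (A1) for $\sqrt{1+\beta N/2}\,PS$, with all tensors restricted to tuples in a single column. Multiplying on the right by $\sqrt{N/n}\,P$ costs a bounded factor per slot in the norms and restores the stated $\gamma_2$. ∎

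Let $X_s=sX+\sqrt{1-s^2}\,W$ for $0\le s\le1$, with $W$ independent of $X$. By Gaussian integration by parts, (A1) holds for $X_s$ with $\gamma_k$ replaced by $s^k\gamma_k$ for $k\ge3$. The second-order terms cancel in the derivative along this path, so for $s<1$,

$$\frac d{ds}\mathbb Ef(X_s)=\sum_{k=3}^{m-1}s^{k-1}\mathbb E[\gamma_k(\partial)f]+O(N^{5-m/2})\,\mathbb E\|\nabla^mf\|_*.\tag{A5}$$

## B. Resolvent bound

On $V_{\mathbb C}\oplus V_{\mathbb C}$ define

$$H_z=\begin{pmatrix}0&X_s-z\\X_s^T-\bar z&0\end{pmatrix},\qquad G=G_z(\eta)=(H_z-i\eta)^{-1},\qquad|G|=(H_z^2+\eta^2)^{-1/2}.$$

We extend these operators by zero to $\mathbb C^{2N}$ and write $b'=b+N$. Set $\Lambda(z,\eta)=1+\max_x|G|_{xx}$. Then

$$\|G\|_{S_1}\le2N\Lambda,\qquad\sum_x|G_{xy}|^2=\sum_x|G_{yx}|^2\le\Lambda/\eta,\qquad\|G\|_*\le C\Lambda.\tag{B1}$$

For the last bound, the spectral theorem expresses $G_{xy}$ as $\langle v_x,v'_y\rangle$ with vectors of length at most $\sqrt\Lambda$. Grothendieck's inequality [18] states that $|\sum\Theta_{xy}\langle v_x,v_y'\rangle|\le C\|\Theta\|_\square\max_x|v_x|\max_y|v'_y|$ for every array $\Theta$.

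Let $\Phi(z)=(|z|^2-1)/2$ on $\mathbb D$ and $\Phi(z)=\log|z|$ outside. With $\varsigma_j$ denoting the singular values of $X_s-z$, put

$$L_\eta(z)=\tfrac12\sum_j\log(\varsigma_j^2+\eta^2)-n\Phi(z).$$

Girko's formula is $\mu(g)=\frac1{2\pi}\int\Delta g\,L_0$. With $E^{ab}=e_ae_{b'}^T+e_{b'}e_a^T$, we have $\partial_{ab}G=-GE^{ab}G$ and

$$\partial_{\alpha_1}\cdots\partial_{\alpha_r}L_\eta=\frac{(-1)^{r-1}}2\sum_{\text{cyclic orders}}\operatorname{Tr}\big(GE^{\alpha_{i_1}}\cdots GE^{\alpha_{i_r}}\big).\tag{B2}$$

As a tensor, this is a sum of tensor products of blocks of $G$. Thus $\|\nabla^rL_\eta\|_*\le C_r\Lambda^r$. In the same way, $\|\nabla^rG_{xy}\|_*\le C_r\Lambda^{r+1}$.

**Lemma B.** *Uniformly in $s\in[0,1]$ and $N^{-2}\le\eta\le1$,*

$$\sup_{|z|\le5}\Lambda(z,\eta)\prec1+(N\eta)^{-1}.$$

*Proof.* We use a moment recursion and an induction on scales, as in Ref. [23]. Both diagonal blocks of $G$ have trace $in\varrho$ with $\varrho>0$. Put $v=\eta+\varrho$. The matrix $\eta|G|$ increases with $\eta$, the ratio $v/\eta$ decreases, and

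$$|G(\eta)|\le2\int_\eta^\infty\operatorname{Im}G(y)\,\frac{dy}y.\tag{B3}$$

Fix $z$ and $0<\epsilon<1/100$. We claim that for $\eta\ge N^{-1+40\epsilon}$, with overwhelming probability,

$$\max|G_{xy}|\le C,\qquad\max(|z|,v)\ge1/4.\tag{B4}$$

This is clear for $\eta\ge1$. Assume it for $\eta\ge\eta_1$, where $\eta_1\le1$, and take $\eta$ in the claimed range with $N^{-\epsilon}\eta_1\le\eta\le\eta_1$. By (B3) and monotonicity, $\Lambda\prec N^\epsilon$. If $|z|<1/4$, then also $v\ge N^{-\epsilon}/4$ with overwhelming probability.

Let $\mathsf Z=H_0-H_z$ and

$$\Xi=H_0G+i\varrho G=I+(\mathsf Z+iv)G,\qquad\vartheta=N^{3\epsilon}(N\eta)^{-1/6}\le N^{-3\epsilon}.$$

The second expression for $\Xi$ gives $\|\nabla^r\Xi_{xy}\|_*\le C_r\Lambda^{r+2}$. In $\mathbb E|\Xi_{ay}|^{2p}$, write one factor as $\sum_b(X_s)_{ab}G_{b'y}+i\varrho G_{ay}$ and apply (A1). The terms are as follows.

- For $k=2$, differentiating $G_{b'y}$ cancels $i\varrho G_{ay}$ and leaves $-n^{-1}\sum_bG_{b'a}G_{b'y}$. This is $\prec\vartheta$ by (B1).
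- For $k=2$, differentiating another factor gives a coefficient at most $C\Lambda^3n^{-1}\sum_b|G_{b'y}|\prec\vartheta^2$.
- For $k\ge3$, fixing $a$ leaves the mass $\|\gamma_k\|_1/N$, by row invariance. The coefficient is $\prec N^{1-k/2+3k\epsilon}\le\vartheta^k$, and at most $k-1$ further factors are differentiated.
- The remainder is at most $\vartheta^{2p}$ if $m$ is large enough.

Thus, for every $\epsilon'>0$,

$$\mathbb E|\Xi_{ay}|^{2p}\le N^{\epsilon'}\sum_{j=1}^{2p}\vartheta^j\,\mathbb E|\Xi_{ay}|^{2p-j}.$$

Young's inequality gives $\Xi_{ay}\prec\vartheta$. Column invariance gives the same bound for $\Xi_{b'y}$.

With $r^2=|z|^2+v^2$, we have $G=-r^{-2}(\mathsf Z-iv)(I-\Xi)$. Taking entries and the trace gives, with overwhelming probability,

$$|G_{xy}|\le C/r,\qquad\varrho r^2=v+O(N^{-2\epsilon}r).$$

Since $\varrho\le v$, the inequality $r\le1/2$ forces $v=O(N^{-2\epsilon})$. If $|z|<1/4$, this contradicts the lower bound on $v$, so $r>1/2$ and $v>1/4$. This proves (B4) at the new scale, and boundedly many steps prove the claim.

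By (B3) and monotonicity, $\Lambda\prec1+N^{40\epsilon}/(N\eta)$, where $\epsilon$ is arbitrarily small. Finally, $\Lambda$ has a polynomially bounded Lipschitz constant in $z$, so a polynomial net gives the supremum. ∎

## C. Smallest singular value

**Lemma C.** *For fixed $z$ and all $t>0$,*

$$\mathbb P\big(\varsigma_{\min}(X-z)\le t\big)\le N^Ct^c,\qquad\mathbb P\big(\varsigma_{\min}(W-z)\le t\big)\le CNt.$$

*Proof.* For $W$ we adapt Ref. [24]. Let $R=(W-z)^{-1}$ and let $x\in V$ be a unit vector. In a real orthonormal basis containing $x$, the number $|Rx|^{-1}$ is the distance from one row to the span of the others. The unit normal to that span has a real or imaginary part of length at least $2^{-1/2}$. Hence $\mathbb P(|Rx|\ge u)\le C\sqrt n/u$. An independent uniform $x$ satisfies $|Rx|\ge c\|R\|/\sqrt n$ with probability at least $1/2$. This proves the second bound.

For $X$, let $U$ be $M$ with normalized columns. For $i<k$ take $A=e_ie_k^T-e_ke_i^T$, and in the complex case also $A=\sqrt{-1}\,(e_ie_k^T+e_ke_i^T)$. Let $e^{\theta A}$ act on all columns in the Haar case, and on one chosen column in the Gaussian case. This gives at most $N^3$ periodic, measure-preserving flows. A dot denotes the derivative along one of them. Define

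$$\kappa=\min_{u,v\in V_{\mathbb C},\ |u|=|v|=1}\ \max_{\rm flows}|u^T\dot Sv|.$$

We first show that

$$\mathbb P(\kappa\le t)\le N^Ct^{1/2}.\tag{C1}$$

In the Gaussian case, the real flow in column $j$ gives $u^T\dot Sv=2(u_i-u_k)\operatorname{Re}(\bar U_{ij}U_{kj})v_j$. Thus $\kappa\ge N^{-1}\min_{i\ne k,\,j}|\operatorname{Re}(\bar U_{ij}U_{kj})|$, and (C1) follows from a union bound.

In the Haar case the same expression is summed over $j$. For the second flow, $\operatorname{Re}$ is replaced by $-\operatorname{Im}$. Suppose that $\kappa\le t$. Passing to real or imaginary parts gives $u,v\in V$ of length at least $2^{-1/2}$ with

$$|u_i-u_k|\,\big|(U\operatorname{diag}(v)U^*)_{ik}\big|\le t\quad\text{for all }i,k.$$

Since $u$ has zero sum, its ordered entries have a gap of at least $N^{-2}$. This gap splits the indices into nonempty sets $I,I^c$. Likewise $v$ gives $J,J^c$, labelled so that $|J^c|\ge N/2$. For $Q=U^*\operatorname{diag}(1_I)U$ we obtain

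$$\|[Q,\operatorname{diag}(v)]\|_{S_2}\le N^3t,\qquad\text{hence}\qquad|Q_{lj}|\le N^5t\quad(j\in J,\ l\in J^c).$$

For fixed $I$ and $j$, the vector $(Q_{lj})_{l\ne j}$ has a uniformly distributed direction, by right invariance. Its length is $\sqrt{Q_{jj}(1-Q_{jj})}\ge2^{-1/2}\min|U_{ab}|$. Outside an event of probability $N^3t^{1/2}$, this minimum exceeds $t^{1/2}$. The direction then has at least $N/2$ coordinates of modulus at most $2N^5t^{1/2}$.

The joint density of $d=\lceil N/2\rceil$ real coordinates of that direction is at most $(CN)^{d/2}$. For $t\le N^{-20}$, a union bound over $I$, $j$ and the coordinates gives probability at most $N4^N(CN^6t^{1/2})^{N/2}\le t$. For larger $t$, (C1) is trivial.

Now $\det(X-z)$ is real analytic on a connected manifold and is nonzero when $U$ is the identity. So $R=(X-z)^{-1}$ exists almost surely. For $\zeta=1/R_{ab}$,

$$\dot\zeta=\sigma\zeta^2\,(R^Te_a)^T\dot S\,(Re_b).$$

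Both vectors lie in $V_{\mathbb C}$ and have length at least $|R_{ab}|$. Hence $\max_{\rm flows}|\dot\zeta|\ge\kappa$.

Along an orbit, $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are ratios of trigonometric polynomials of degree $O(N)$. Each is constant or takes every value $O(N)$ times. Therefore $\int1_{|\zeta|\le t}|\dot\zeta|\,d\theta\le CNt$, and invariance gives $\mathbb E[\kappa1_{|\zeta|\le t}]\le CN^4t$.

If $\varsigma_{\min}\le t$, then $|\zeta|\le Nt$ for some $a,b$. Thus $\mathbb P(\varsigma_{\min}\le t)\le CN^7t^{1/2}+\mathbb P(\kappa\le t^{1/2})$, and (C1) completes the proof. ∎

For $\eta\le1$ we have $\log(1+\eta^2/\varsigma^2)\le C\eta(\varsigma^2+\eta^2)^{-1/2}(1+\log_+\varsigma^{-1})$. Lemmas B and C therefore give

$$0\le L_{1/N}(z)-L_0(z)\prec1\qquad(s=0,1).\tag{C2}$$

## D. Rotational Ward identity

Call $f$ *invariant* if $f(OXO^T)=f(X)$ for all orthogonal maps $O$ of $V$. Every function of the values $L_\eta(z)$ is invariant. Put $\mathsf D_{ab}=\partial_{ab}/n$ and

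$$\mathcal Q_1=\sum_{abcd}\mathsf D_{ab}\mathsf D_{ab}\mathsf D_{cd}\mathsf D_{cd},\qquad\mathcal Q_2=\sum_{abcd}\mathsf D_{ab}\mathsf D_{cb}\mathsf D_{ad}\mathsf D_{cd}.$$

**Proposition D.** *There are an absolute constant $m_0$, deterministic numbers $c_1(s),c_2(s)\prec1$, and deterministic tensors $\Theta_k(s)$ of order $k$ with $\|\Theta_k\|_1\prec N^{-1/2}$, such that every invariant $f$ satisfies*

$$\frac d{ds}\mathbb Ef(X_s)=\mathbb E\Big[\Big(c_1\mathcal Q_1+c_2\mathcal Q_2+\sum_{k=3}^{m_0}\Theta_k(\partial)\Big)f\Big]+O(N^{-10})\sum_{k=3}^{m_0}\mathbb E\|\nabla^kf\|_*.\tag{D1}$$

*Proof.* We start with an observation. Suppose that $\Theta$ is unchanged when any permutation of $\{1,\dots,N\}$ is applied simultaneously to the indices in a set $I$ of slots. If $i\in I$ and $j\notin I$, averaging over permutations gives

$$\sum_{x:\,x_i=x_j}|\Theta(x)|=\|\Theta\|_1/N.\tag{D2}$$

*The Casimir operator.* Let $A_r$ run over the matrices $v_av_b^T-v_bv_a^T$, $a<b$, for an orthonormal basis $(v_a)$ of $V$. Write $A^{(i)}$ for the action of $A$ on slot $i$, and $A\cdot\Theta=\sum_iA^{(i)}\Theta$. Then

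$$\sum_rA_r^2=-(n-1)P,\qquad\sum_rA_r^{(i)}A_r^{(j)}=\mathsf c_{ij}-\mathsf t_{ij}\quad(i\ne j).$$

Here $\mathsf t_{ij}$ exchanges the two slots, while $\mathsf c_{ij}$ contracts them and inserts $P$ in their place. Since $\|P\|_1=2n$, the operator $\mathcal C\Theta=n^{-1}\sum_rA_r\cdot(A_r\cdot\Theta)$ is bounded on $(V^{\otimes2k},\|\cdot\|_1)$, uniformly in $N$.

We use two classical facts, valid for fixed $k$ and large $n$ [25]. The eigenvalues of $\mathcal C$ are among the numbers

$$-n^{-1}\sum_i\lambda_i(\lambda_i+n-2i)=-|\lambda|+O(1/n),$$

where $\lambda$ is a partition of size at most $2k$. Its kernel is spanned by the tensors $P_\pi$, where $\pi$ is a pairing of the $2k$ slots and each pair carries a copy of $P$.

The orthogonal projection onto the kernel is $\Pi=\prod_\nu(1-\mathcal C/\nu)$, the product running over the distinct nonzero eigenvalues. This polynomial has bounded degree, bounded coefficients and constant term one. Hence

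$$\Theta=\Pi\Theta-\mathcal C\Theta',\qquad\|\Theta'\|_1\le C_k\|\Theta\|_1.$$

The Gram matrix of the $P_\pi$ is $n^k(I+O(1/n))$, so

$$\Pi\Theta=\sum_\pi c_\pi n^{-k}P_\pi,\qquad c_\pi=\langle\Theta,P_\pi\rangle+O(\|\Theta\|_1/N).\tag{D3}$$

Note that $\|n^{-k}P_\pi\|_1=2^k$, and that $\langle\Theta,P_\pi\rangle$ is the sum of the entries of $\Theta$ whose paired indices agree.

*The Ward identity.* Differentiating the invariance of $f$ gives, for antisymmetric $A$ on $V$ and any tensor $\Upsilon$,

$$(A\cdot\Upsilon)(\partial)f=-\sum_\alpha[A,X_s]_\alpha\,\partial_\alpha\Upsilon(\partial)f .$$

Take expectations and apply (A1). The term $k=2$ vanishes because $X\mapsto[A,X]$ is antisymmetric. Choose $A=A_r$ and $\Upsilon=A_r\cdot\Theta'/n$, and sum over $r$. Up to the remainder in (A1),

$$\mathbb E[\Theta(\partial)f]=\mathbb E[(\Pi\Theta)(\partial)f]+\sum_{k=3}^{m-1}\mathbb E[(\mathcal B_k\Theta)(\partial)f],\tag{D4}$$

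where

$$\mathcal B_k\Theta=\frac{s^k}n\sum_{i,j}(\mathsf c_{ij}-\mathsf t_{ij})(\gamma_k\otimes\Theta').\tag{D5}$$

Here $i$ runs over the two slots of the first position of $\gamma_k$, and $j$ over the slots of $\Theta'$. By (D2), the contraction gains a factor $1/N$, which compensates for inserting $P$. Each summand in (D5), with its prefactor, thus has $\|\cdot\|_1$ norm $\prec N^{1-k/2}\|\Theta\|_1$.

*Reduction of (A5).* Call a tensor small if its $\|\cdot\|_1$ norm is $\prec N^{-1/2}$. The tensors $\gamma_k$ with $k\ge5$ are small. We apply (D4) three times.

1. For $\Theta=\gamma_4$, every $\mathcal B_k\gamma_4$ is small. By (D2), a pairing that joins a row slot to a column slot has coefficient $\prec1/N$ in (D3). The other pairings give $\mathcal Q_1$ and $\mathcal Q_2$.
2. For $\Theta=\gamma_3$, every pairing joins one of the three row slots to a column slot. So $\Pi\gamma_3$ is small. The tensors $\mathcal B_k\gamma_3$ with $k\ge4$ are small, and $\|\mathcal B_3\gamma_3\|_1\prec1$.
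3. For $\Theta=\mathcal B_3\gamma_3$, every $\mathcal B_k\Theta$ is small. Each summand of $\Theta$ in (D5) leaves untouched either the three row slots or the three column slots of its first factor. It is invariant under relabelling the indices in those three slots alone. Every pairing joins one of them to an outside slot, so $\Pi\Theta$ is small by (D2) and (D3).

All remainders have coefficients $O(N^{C-m/2})$ with an absolute $C$. Choose $m$ large and set $m_0=m+6$. ∎

**Corollary D.** *For $N^{-2}\le\eta\le N^{-1}$ and $s\in[0,1]$, we have $\sup_{|z|\le5}|L_\eta(z)|\prec1$. For $s=0,1$, we also have $L_0(z)\prec1$.*

*Proof.* Tao and Vu [9, Theorem 25] prove for $W$ that $|L_0(z)|\le N^\epsilon$ with overwhelming probability, for every $\epsilon>0$ and uniformly for bounded $z$. The moments of $L_{1/N}$ are polynomially bounded, so (C2) gives $L_{1/N}(z)\prec1$ at $s=0$.

For $f=L_{1/N}(z)^{2p}$ and $k\ge1$, we have $\|\nabla^kf\|_*\le C\Lambda^k(1+|L_{1/N}|)^{2p-1}$. Put $u(s)=1+\mathbb Ef(X_s)$. Proposition D, Lemma B and Hölder's inequality give $|u'|\le N^\epsilon u^{1-1/2p}$. Hence $L_{1/N}(z)\prec1$ for every $s$.

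Integrating $0\le\partial_\eta L_\eta\le N\Lambda\prec1/\eta$ extends this to the stated range of $\eta$. A net gives the supremum, and (C2) gives the last claim. ∎

## E. Quartic terms and proof of Theorem 2

Fix a small $\delta>0$, and let $N^{-1-\delta}\le\eta\le N^{-1}$ and $N^{-2/3}\le\ell\le1$. In this section $\Lambda$ denotes $\sup_z\Lambda(z,\eta)\prec N^\delta$. We write $A\lesssim B$ for $A\prec N^{C\delta}B$ with an absolute constant $C$.

### 1. Two resolvent estimates

Let $I_1,I_2$ be the projections onto the two copies of $V_{\mathbb C}$. Set

$$F=\begin{pmatrix}0&P\\0&0\end{pmatrix},\qquad\hat X=\begin{pmatrix}0&X_s\\0&0\end{pmatrix},$$

$$h(z)=n^{-1}\operatorname{Tr}\hat XG_z,\qquad\omega(z,z')=n^{-2}\|G_z\hat XG_{z'}\|_{S_1}.$$

**Lemma E.** *We have*

$$\omega(z,z')\le\frac{C\Lambda^2}{1+N|z-z'|}.\tag{E1}$$

*For $|w|\le3$, the averages of $\omega(z,z)$, $\omega(z,\bar z)$ and $|h(z)-h_0(z)|$ over $|z-w|\le\ell$ are $\lesssim N^{-1/6}$.*

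*Proof.* Use the identities

$$\hat X=H_zI_2+zF,\qquad(z-z')F=I_1H_{z'}-H_zI_2.$$

Since $\|H_zG_z\|\le1$, the first gives $\omega\le C\Lambda/N+Cn^{-2}\|G_zFG_{z'}\|_{S_1}$. The second gives $\|G_zFG_{z'}\|_{S_1}\le4N\Lambda/|z-z'|$. This norm is also at most $(2N\Lambda)^2$. That proves (E1), which implies the claim for $\omega(z,\bar z)$.

Direct differentiation gives

$$\Delta L_\eta+2n1_{\mathbb D}=2\eta^2\|G_zFG_z\|_{S_2}^2\ge0.\tag{E2}$$

Let $\xi$ be a cutoff equal to one on $|z-w|\le\ell$ and supported in $|z-w|\le2\ell$, with $0\le\xi\le1$ and $|\Delta\xi|\le C\ell^{-2}$. By Corollary D, the integral of (E2) against $\xi$ is $\prec1+N\ell^2\le2N^{4/3}\ell^2$. So the average of $n^{-4}\|GFG\|_{S_2}^2$ is $\lesssim N^{-2/3}$. Hölder's inequality for singular values gives

$$\|GFG\|_{S_1}\le\|GFG\|_{S_2}^{2/3}\|GFG\|_{S_{1/2}}^{1/3}\le\|GFG\|_{S_2}^{2/3}\|G\|_{S_1}^{2/3}.$$

The average of $\omega(z,z)$ is therefore $\lesssim N^{-2/9}$.

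Finally, $\operatorname{Tr}GF=-2\partial_z(L_\eta+n\Phi)$ and $h_0=1-2z\partial_z\Phi$. Hence

$$h-h_0=-\eta\varrho-\frac{2z}n\partial_zL_\eta .$$

The bound on (E2) also gives $\int\xi|\Delta L_\eta|\prec N^{4/3}\ell^2$. Thus

$$\int\xi|\nabla L_\eta|^2=\tfrac12\int L_\eta^2\Delta\xi-\int\xi L_\eta\Delta L_\eta\prec N^{4/3}\ell^2,$$

where the gradient is in $z$. Since $\varrho\le C\Lambda$, the last claim follows. ∎

### 2. Comparison

A *weight* at $w$, where $|w|\le3$, is a real function $\varphi$ supported in $|z-w|\le\ell$ with $|\varphi|\le\ell^{-2}$. Put $Y(\varphi)=\int\varphi L_\eta$. Then $Y(\varphi)\prec1$ and $\|\nabla^rY(\varphi)\|_*\le C_r\Lambda^r$.

**Proposition E.**

*(i) If the weights $\varphi_1,\dots,\varphi_q$ have integral zero, then*

$$\Big|(\mathbb E_X-\mathbb E_W)\prod_jY(\varphi_j)\Big|\lesssim N^{-1/6}+\ell.$$

*(ii) There is a number $a_N$, independent of $\eta$ and $\varphi$, such that every weight satisfies*

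$$\Big|(\mathbb E_X-\mathbb E_W)Y(\varphi)-a_N\int\varphi h_0^2\Big|\lesssim N^{-1/6}.$$

*(iii) Let $\varphi$ be a weight at $0$ with integral zero, and put $\varphi_w=\varphi(\cdot-w)$. Suppose that $\|\mathcal A\|_{L^2}\le1/\ell$ and that the Fourier transform of $\mathcal A$ is bounded by one. Then*

$$\Big|\iint_{|w|,|w'|\le3}\mathcal A(w-w')\,(\mathbb E_X-\mathbb E_W)[Y(\varphi_w)Y(\varphi_{w'})]\Big|\lesssim N^{-1/6}+\ell .$$

*Proof.* For arbitrary weights write $Y_j=Y(\varphi_j)$, $f=\prod_jY_j$ and $f_j=\prod_{i\ne j}Y_i$. Call an error *negligible* if it is $\lesssim N^{-1/6}$ and, when $q=2$, is a sum of boundedly many terms of the following two types.

- **(a)** A term $\mathbb E\langle\Psi_1,\Psi_2\rangle$, where the random vector $\Psi_j$ depends on $\varphi_j$ but not on the other weight, and $\sup_{\varphi_1}\|\Psi_1\|_{L^2}\sup_{\varphi_2}\|\Psi_2\|_{L^2}\lesssim N^{-1/6}$.
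- **(b)** A term that is $\lesssim N^{-5}+\iint|\varphi_1(z)\varphi_2(z')|\,[k_N(z-z')+k_N(z-\bar z')]$, where $k_N(z)=(1+N|z|)^{-1}$.

Consider a linear combination of products of derivatives of the $Y_j$, with deterministic coefficients $c_\iota$ satisfying $\sum|c_\iota|\prec N^{-1/2}$. Its expectation is negligible. For type (a), index the vectors by $\iota$ and give each the factor $|c_\iota|^{1/2}$. Thus everything in (D1) except the two quartic terms is negligible. We show that, up to negligible errors,

$$\mathbb E\mathcal Q_1f=\sum_j\Big(\int\varphi_jh_0\Big)\,\mathbb E\sum_{cd}\mathsf D_{cd}^2f_j,\qquad\mathbb E\mathcal Q_2f=-\sum_j\Big(\int\varphi_jh_0^2\Big)\,\mathbb Ef_j.\tag{E3}$$

*Replacing a derivative.* By (A1), we may replace the first factor $\mathsf D_{ab}$ of either operator by multiplication with $(X_s)_{ab}$. The corrections have coefficient sums $O(\|\gamma_k\|_1N^2/n^3)\prec N^{-1/2}$, so they are negligible.

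Expand the other three derivatives by the Leibniz rule and (B2). Every summation index occurs twice. Each term is therefore an integral against $\prod_j\varphi_j(z_j)$ of undifferentiated factors $L_\eta$ times a product of traces. The traces contain three resolvents in total, each equal to some $G_{z_j}/n$ or $G_{z_j}^T/n=G_{\bar z_j}/n$. These are separated by block projections and by a single $\hat X$.

Call a term *closed* if $\hat X$ lies in a trace with just one resolvent. That trace equals $h(z_j)$ or its complex conjugate.

*Terms that are not closed.* Such a term contains $n^{-2}G_z\hat XG_{z'}$ with $z\in\{z_i,\bar z_i\}$ and $z'\in\{z_j,\bar z_j\}$. By (B1), its product of traces is at most $C\Lambda\,\omega(z,z')$.

If $i\ne j$, then (E1) bounds the term by $\lesssim(N\ell)^{-1}$ and puts it in type (b).

If $i=j$, Lemma E gives the bound $\lesssim N^{-1/6}$. To obtain type (a), let $\Psi_l$ be the part of the term that comes from $Y_l$, including $\hat X$ when $l=j$. Sum its internal indices, and regard it as a vector in the indices shared with the other factor. Before integration in $z_l$, it is a tensor product of traces and matrix products, or an undifferentiated $L_\eta$. Since $\|\cdot\|_{S_2}\le\|\cdot\|_{S_1}$, the same estimates bound its Euclidean norm. The term is therefore negligible.

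By the same argument, replacing $h$ or $\bar h$ by $h_0$ in a closed term costs a negligible error.

*Closed terms of $\mathcal Q_1$.* These occur exactly when the remaining $\mathsf D_{ab}$ is the only derivative acting on its factor $Y_j$. We have

$$\sum_{ab}(X_s)_{ab}\mathsf D_{ab}Y(\varphi)=\int\varphi\operatorname{Re}h,\tag{E4}$$

which gives the first formula in (E3).

*Closed terms of $\mathcal Q_2$.* These occur when $E^{cb}$ and $E^{ad}$ are cyclic neighbours in (B2) and the resolvent between them carries the indices $a,b'$. The two orders contribute $e_cG_{b'a}e_{d'}^T$ and $e_{d'}G_{ab'}e_c^T$. Summing against $(X_s)_{ab}/n$ gives

$$h\,e_ce_{d'}^T+\bar h\,e_{d'}e_c^T,$$

which we replace by $h_0E^{cd}$. The result is (B2) with one derivative fewer and with the opposite sign. The closed terms therefore add up to

$$-\sum_j\sum_{cd}\mathsf D_{cd}\big[f_j\,\mathsf D_{cd}Y(h_0\varphi_j)\big].$$

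Use (A1) again to replace the outer $\mathsf D_{cd}$ by $(X_s)_{cd}$. The corrections have coefficient sums $O(\|\gamma_k\|_1/n)$ and are negligible. Then (E4) and Lemma E give the second formula in (E3).

*Conclusion.* Integrate (D1) over $s$. For $q=1$ this gives (ii), with $a_N=-\int_0^1c_2(s)\,ds$. If $\int\varphi_j=0$, both integrals in (E3) are $O(\ell)$, because $h_0$ is Lipschitz and bounded. This gives (i).

For (iii), the main terms in (E3) have the form (a) with the bound $\ell$. Convolution with $\mathcal A$ is a contraction on vector-valued $L^2$, so terms of type (a) keep their bounds after integration. The $L^2$ norm of $k_N$ on a bounded disc is $\prec1/N$. By Minkowski's inequality and Cauchy–Schwarz, terms of type (b) contribute $\lesssim(N\ell)^{-1}\le N^{-1/3}$. ∎

### 3. Proof of Theorem 2

Let $s\in\{0,1\}$ and $\eta\le t\le1/N$. If $\varsigma_{\min}>t$, then $L_\eta-L_0\le\frac12\sum\eta^2/\varsigma_j^2\le\eta^2N\Lambda(z,t)/t$. Otherwise we use (C2). With Lemma B this gives

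$$\mathbb E(L_\eta-L_0)\prec\eta^2/t^2+\mathbb P(\varsigma_{\min}\le t).\tag{E5}$$

Take $\eta=N^{-1-\delta}$ and $t=N^{-1-\delta/2}$. By (E5) and Lemma C, $\mathbb E_W(L_{2\eta}-L_0)\prec N^{-\delta/2}$. Apply Proposition E(ii) to the weight $|\varphi|$ at $\eta$ and at $2\eta$, and subtract. The terms with $a_N$ cancel, so for small $\delta$,

$$\mathbb E_X\int|\varphi|(L_{2\eta}-L_\eta)\prec N^{-\delta/2}.$$

The difference $L_{2\eta}-L_\eta$ is nonnegative, and it is at least $\frac12\log\frac52$ when $\varsigma_{\min}\le\eta$. Hence

$$\int|\varphi(z)|\,\mathbb P\big(\varsigma_{\min}(X-z)\le N^{-1-\delta}\big)\,d^2z\prec N^{-\delta/2}.$$

Use this with $\delta/2$ in place of $\delta$, and insert it in (E5). In both models, the nonnegative variable $\int|\varphi|(L_\eta-L_0)$ has mean $\prec N^{-\delta/4}$. It is also $\prec1$ by (C2), so

$$\Big\|\int|\varphi|(L_\eta-L_0)\Big\|_{L^2}\prec N^{-\delta/8}.\tag{E6}$$

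Given $\ell\le N^{-\varepsilon}$, choose $\delta$ small in terms of $\varepsilon$. By (E6) and Corollary D, parts (i) and (iii) of Proposition E hold at $\eta=0$ with the bound $N^{-c}$. For (i) this uses Hölder's inequality, and for (iii) the $L^2$ boundedness of convolution with $\mathcal A$. Taking $\varphi_j=\Delta g_j/2\pi$ proves the first assertion of Theorem 2.

For (1), expand $\mathcal O$ in a Fourier series on a large box and multiply by a product cutoff. This gives a series of product test functions with rapidly decreasing coefficients. By inclusion–exclusion, each sum over distinct indices is a polynomial in linear statistics at scale $\ell=CN^{-1/2}$. Each such statistic is $\mu(g)$ plus a bounded constant common to both models. The first assertion applies term by term. ∎

## F. DSFF and proof of Theorem 1

Let $N^\varepsilon\le T\le N^{2/3}$, and write $\hat g(k)=\int e^{-ik\cdot z}g(z)\,d^2z$. Fix a smooth radial probability density $\chi$ supported in $|z|\le1/4$. Then $1/2\le\hat\chi(k)\le1$ for $|k|\le2$. For $T\le|\tau|\le2T$ and a function $0\le\psi\le1$, define

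$$\nu(w)=\mu\big(\chi(T(\cdot-w))\big),\qquad Z_\psi(\tau)=\frac{T^2}{\hat\chi(\tau/T)}\int\psi(w)e^{i\tau\cdot w}\nu(w)\,d^2w .$$

Thus $Z_\psi=\mu(g)$ for a function $|g|\le2$ supported within distance $1/4T$ of the support of $\psi$. For $\psi\equiv1$,

$$Z_1(\tau)=Z(\tau)-2nJ_1(|\tau|)/|\tau|.$$

Corollary D gives $\nu(w)\prec1$ for $|w|\le3$. Plancherel's theorem gives

$$\langle|Z_\psi|^2\rangle_T\le CT^2\int\psi^2\nu^2.\tag{F1}$$

In both models, for $0<\rho\le1$,

$$\#\{j:|z_j|\ge1+\rho\}\prec1/\rho.\tag{F2}$$

Indeed, take a cutoff $0\le g\le1$ equal to one on $\mathbb D$ and zero for $|z|\ge1+\rho$, with $\|\Delta g\|_{L^1}\le C/\rho$. The count is at most $-\mu(g)$, and Corollary D applies.

### 1. Reduction to the GinOE

Let $B$ be the indicator of $|w|\le3$. By (F2), $Z_1-Z_B\prec1$.

Let $\mathsf s(\tau)$ be the sign of $(\mathbb E_X-\mathbb E_W)|Z_B(\tau)|^2$. Define $\mathcal A$ by $\hat{\mathcal A}(\tau)=\mathsf s(\tau)\hat\chi(\tau/T)^{-2}$ on the annulus and $\hat{\mathcal A}=0$ elsewhere. Then $|\hat{\mathcal A}|\le4$, $\|\mathcal A\|_{L^2}\le CT$, and

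$$\big\langle\big|(\mathbb E_X-\mathbb E_W)|Z_B|^2\big|\big\rangle_T=\frac{4\pi T^2}3\iint_{|w|,|w'|\le3}\mathcal A(w-w')\,(\mathbb E_X-\mathbb E_W)[\nu(w)\nu(w')].$$

Apply Proposition E(iii) at $\eta=0$ with $\ell=1/T$. For the means, apply Theorem 2 with $q=1$ and then Plancherel's theorem. Together with (F1), this gives

$$\big\langle\big|(\mathbb E_X-\mathbb E_W)|Z_1|^2\big|\big\rangle_T+\big\langle|(\mathbb E_X-\mathbb E_W)Z_1|^2\big\rangle_T\le T^2N^{-c}.\tag{F3}$$

### 2. DSFF of the GinOE

Use the variables $u=\sqrt n\,z$ and $y=\operatorname{Im}u>0$, and set

$$\mathsf w(u)=e^{2y^2-|u|^2}\operatorname{erfc}(\sqrt2\,y),\qquad\mathcal K(u,u')=\frac{u-u'}{\sqrt{2\pi}}\sum_{j=0}^{n-2}\frac{(uu')^j}{j!}.$$

For even and odd $n$, the one- and two-point densities in the upper half plane satisfy [16]

$$p_1(u)=\mathsf w(u)|\mathcal K(u,\bar u)|,$$

$$p_2(u,u')-p_1(u)p_1(u')=\mathsf w(u)\mathsf w(u')\big(|\mathcal K(u,u')|^2-|\mathcal K(u,\bar u')|^2\big).$$

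Put $\rho=T^{-1/2}\ge N^{-1/3}$ and $\Omega_\rho=\{|z|\le1-\rho,\ \operatorname{Im}z\ge\rho\}$. On $\Omega_\rho$, a Poisson tail bound allows us to replace the truncated exponential by the full one, with an error $O(e^{-cn\rho^2})$ in the densities. The term containing $\mathcal K(u,u')$ is equally small. Also

$$e^{2y^2}\operatorname{erfc}(\sqrt2\,y)=\frac{1+O(y^{-2})}{\sqrt{2\pi}\,y},\qquad|u-\bar u'|^2=4yy'+|u-u'|^2.$$

Up to the exponentially small errors, it follows that $p_1=\pi^{-1}+O(y^{-2})$ and

$$p_2-p_1p_1=-\pi^{-2}e^{-|u-u'|^2}\Big[1+O\big((1+|u-u'|^2)(y^{-2}+y'^{-2})\big)\Big].$$

We have $\int_{\Omega_\rho}(\operatorname{Im}z)^{-2}\le C/\rho$, and the Fourier transform of $\frac n\pi e^{-n|z|^2}$ is $e^{-|k|^2/4n}$. So every bounded $g$ supported in $\Omega_\rho$ satisfies

$$\mathbb E_W\mu(g)=O(1/\rho),\qquad\operatorname{Var}_W\mu(g)=\frac1{4\pi^3}\int|\hat g|^2\mathcal R+O(1/\rho).\tag{F4}$$

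Choose a smooth $0\le\psi_+\le1$ supported in $\Omega_{2\rho}$ and equal to one on $\Omega_{3\rho}$, with $|\nabla\psi_+|\le C/\rho$. Let $\psi(w)=\psi_+(w)+\psi_+(\bar w)$. The function $1-\psi$ is supported on the union of $\{|w|\ge1+2\rho\}$ and a set of area $O(\rho)$. By (F1) and (F2),

$$\big\langle\mathbb E_W|Z_1-Z_\psi|^2\big\rangle_T\prec\rho^{-2}+T^2\rho\le2T^{3/2}.\tag{F5}$$

The spectrum is symmetric under conjugation. Hence $Z_\psi=\mu(g)$, where $g$ is bounded, is supported in $\Omega_\rho$, and has

$$\hat g(k)=\frac{\hat\chi(k/T)}{\hat\chi(\tau/T)}\big[\hat\psi_+(k-\tau)+\hat\psi_+(k-\bar\tau)\big].$$

Insert this in (F4) and expand the square. The function $\hat\chi(k/T)^2\mathcal R(k)$ is $O(T^2)$, and its gradient is $O(T)$. Moreover $\|\psi_+\|_{L^2}^2=\pi/2+O(\rho)$ and $\|\nabla\psi_+\|_{L^2}\le C/\rho$. Each of the two diagonal terms is therefore $\frac12\mathcal R(\tau)+O(T^{3/2})$.

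For the cross term, use $2|\operatorname{Im}\tau|\le|k-\tau|+|k-\bar\tau|$ and Cauchy–Schwarz. This bounds it by $CT^2/(1+\rho|\operatorname{Im}\tau|)$, whose average over the annulus is $\prec T^{3/2}$. Combining these estimates with (F5) gives

$$\big\langle\big|\mathbb E_W|Z_1|^2-\mathcal R\big|\big\rangle_T+\big\langle|\mathbb E_WZ_1|^2\big\rangle_T\prec T^{7/4}.\tag{F6}$$

### 3. Proof of Theorem 1

By (F3) and (F6), there is $c(\varepsilon)>0$ such that

$$\big\langle\big|\mathbb E_X|Z_1|^2-\mathcal R\big|\big\rangle_T+\big\langle|\mathbb E_XZ_1|^2\big\rangle_T\le T^2N^{-c(\varepsilon)}.$$

On the annulus, $\mathcal R\ge c\min(T^2,N)$. Take $c_0=\min\{c(1/4)/4,\,1/6\}$. Use the last bound with the given $\varepsilon$ when $T\le\sqrt N$, and with $\varepsilon=1/4$ when $\sqrt N\le T\le N^{1/2+c_0}$. It follows that

$$e_1=\frac{\big|\mathbb E_X|Z_1|^2-\mathcal R\big|}{\mathcal R},\qquad e_2=\frac{|\mathbb E_XZ_1|^2}{\mathcal R}$$

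both have average $O(N^{-c})$.

Since $K_c=\mathbb E_X|Z_1|^2-|\mathbb E_XZ_1|^2$, we have $|K_c/\mathcal R-1|\le e_1+e_2$. With $J=2nJ_1(|\tau|)/|\tau|$,

$$K=J^2+2J\operatorname{Re}\mathbb E_XZ_1+\mathbb E_X|Z_1|^2,\qquad K_{\rm Gin}=J^2+\mathcal R\ge2|J|\sqrt{\mathcal R}.$$

Therefore $|K/K_{\rm Gin}-1|\le e_1+\sqrt{e_2}$. Averaging over the annulus proves Theorem 1. ∎
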